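# Maximal regularity in time for monotone evolution equations, with an application to the bidomain system

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

### a) Aim of the paper and main results.

The electrical activity of cardiac tissue occupying $\Omega\subset\mathbb R^3$ is modelled by the bidomain system
$$\partial_t\Phi_{tr}+I_{ion}(\Phi_{tr},W)-\operatorname{div}(M_i\nabla\Phi_i)=I_i,\tag{1.1}$$
$$\partial_t\Phi_{tr}+I_{ion}(\Phi_{tr},W)+\operatorname{div}(M_e\nabla\Phi_e)=-I_e,\tag{1.2}$$
$$\partial_tW+G(\Phi_{tr},W)=0,\qquad \Phi_{tr}=\Phi_i-\Phi_e,\tag{1.3}$$
with no-flux boundary conditions and initial values $\Phi_0$, $W_0$. For $M_e=\lambda M_i$ it reduces to the monodomain system. Kunisch and Wagner have studied the optimal control of both systems on Lipschitz domains with bounded measurable conductivities. The energy method gives $\Phi_{tr}\in L^2(0,T;W^{1,2}(\Omega))$, but their optimality conditions call for the time exponent $4$. In [KUNISCH/WAGNER 14] they withdrew an earlier derivation of this regularity and gave a new one, which again has a gap.$^{01)}$

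The underlying question concerns the whole variational theory of
$$u'(t)+A(t,u(t))=f(t)\quad\text{for a. a. }t\in(0,T)\tag{1.4}$$
in a Gelfand triple $V\subset H\subset V^*$. For a monotone, hemicontinuous and coercive operator with growth of order $q-1$, Lions' theorem gives a solution $u\in L^q(0,T;V)$ for every $f\in L^{q'}(0,T;V^*)$.$^{02)}$ The time exponent is thus tied to the growth of $A$. Does better time integrability of $f$ pass to $u$? We prove that it does, for every finite exponent. If $A$ is independent of time, only monotonicity, coercivity and growth are needed. We do not require a potential, differentiability or strict monotonicity of $A$, nor any time regularity of $f$.

Let $V$ be a separable reflexive real Banach space with norm $\|\cdot\|$, densely and continuously imbedded into the Hilbert space $H$. A *growth function* is an even convex function $\varphi\colon V\to[0,\infty)$ which lies between two positive constants on the unit sphere and satisfies, for some $1<q_0\le q_1<\infty$,
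$$\theta^{q_0}\varphi(x)\le\varphi(\theta x)\le\theta^{q_1}\varphi(x)\qquad\forall\,x\in V,\ \theta\ge1.\tag{1.5}$$
Its convex conjugate on $V^*$ is $\varphi^*$. The main example is $\varphi(x)=\|x\|^q$, for which $\varphi^*(\xi)=c_q\|\xi\|_*^{q'}$. For $1\le r<\infty$ put
$$\mathcal W_r(0,T)=\{u\in L^1(0,T;V)\cap W^{1,1}(0,T;V^*)\mid \varphi(u),\,\varphi^*(u')\in L^r(0,T)\}.$$
The trace class $\mathcal T_r=\{z(0)\mid z\in\mathcal W_r(0,T)\}$ contains $V$. A *weak solution* is a function $u\in\mathcal W_1(0,T)$ satisfying (1.4). The classical theory is the case $r=1$.

**Theorem 1.1. (Maximal regularity for monotone operators)** *Let $A\colon V\to V^*$ be monotone and independent of time. Assume that, with $\alpha,\beta>0$,*
$$\langle A(x),x\rangle\ge\alpha\,\varphi(x)-\beta,\qquad \varphi^*(A(x))\le\beta\,(1+\varphi(x))\tag{1.6}$$
*for all $x\in V$. Let $1<r<\infty$ and $\varphi^*(f)\in L^r(0,T)$. Then every weak solution with $u(0)\in V$ belongs to $\mathcal W_r(0,T)$, and*
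$$\|\varphi(u)\|_{L^r}+\|\varphi^*(u')\|_{L^r}\le C\,\Bigl(T^{1/r}\bigl(1+\varphi(u(0))\bigr)+\|\varphi^*(f)\|_{L^r}\Bigr).\tag{1.7}$$
*The constant depends only on $r,\alpha,\beta,q_0,q_1$. In particular, for $\varphi(x)=\|x\|^q$ and $q'<p<\infty$,*
$$f\in L^p(0,T;V^*)\ \Longrightarrow\ u\in L^{p(q-1)}(0,T;V)\ \text{ and }\ u',\,A(u)\in L^p(0,T;V^*).$$

Much less than monotonicity suffices. Call $A\colon[0,T]\times V\to V^*$ *admissible* if, for every $R>0$, the following two conditions hold on $\{x\in V\mid\|x\|_H\le R\}$, with constants depending on $R$. First, the operators $A(t,\cdot)$ satisfy (1.6) uniformly in $t$. Second, for every $\varepsilon>0$ there are $\delta,c>0$ such that
$$\langle A(t,x)-A(s,y),x-y\rangle\ge-\varepsilon\bigl(\varphi(x)+\varphi(y)\bigr)-c\quad\text{if }|t-s|+\|x-y\|_H\le\delta.\tag{1.8}$$
Condition (1.8) holds for time-independent locally monotone operators,$^{03)}$ for which the left-hand side is at least $-C_R(1+\varphi(x)+\varphi(y))\|x-y\|_H^2$. It also holds for monotone operators with $\varphi^*(A(t,x)-A(s,x))\le\omega(|t-s|)(1+\varphi(x))$, where $\omega$ is any modulus of continuity.

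**Theorem 1.2. (Admissible operators and optimal initial values)** *Let $A$ be admissible, $1<r<\infty$ and $\varphi^*(f)\in L^r(0,T)$. Then every weak solution belongs to $\mathcal W_r(t_0,T)$ for all $0<t_0<T$. It belongs to $\mathcal W_r(0,T)$ iff $u(0)\in\mathcal T_r$.*

**Theorem 1.3. (Stochastic maximal regularity)** *Let $A$ be admissible and $1<r<\infty$. Let $\mathbf w$ be a cylindrical Wiener process on a separable Hilbert space, and $\Sigma$ a progressively measurable process of Hilbert–Schmidt operators from this space into $H$. Let $u$, $f$ be measurable processes such that, almost surely, $u\in C([0,T];H)$, $u(0)\in V$, $\varphi(u)\in L^1(0,T)$, $\varphi^*(f)+\|\Sigma\|_{HS}^2\in L^r(0,T)$ and*
$$u(t)+\int_0^tA(s,u(s))\,ds=u(0)+\int_0^tf\,ds+\int_0^t\Sigma\,d\mathbf w\qquad\forall\,t\in[0,T].\tag{1.9}$$
*Then $\varphi(u)\in L^r(0,T)$ almost surely. If $A$ is as in Theorem 1.1., then*
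$$\mathbb E\int_0^T\varphi(u)^r\,dt\le C\,\mathbb E\Bigl(T\bigl(1+\varphi(u(0))\bigr)^r+\int_0^T\bigl(\varphi^*(f)^r+\|\Sigma\|_{HS}^{2r}\bigr)\,dt\Bigr).\tag{1.10}$$

This includes multiplicative noise $\Sigma=B(u)$ with $B$ bounded on bounded subsets of $H$. Gradient noise with $\|B(u)\|_{HS}^2$ of the size of $\varphi(u)$ is not covered.

The range of exponents in Theorem 1.1. cannot be enlarged, even for $q=2$.

**Theorem 1.4. (Sharpness of the range of exponents)** *Let $1<p<2$ or $p=\infty$. There are a triple of Hilbert spaces, a Lipschitz continuous and strongly monotone operator $A$ with $A(0)=0$, and functions $f_n\in L^\infty(0,1;V^*)$, bounded in $L^p(0,1;V^*)$, whose solutions with $u_n(0)=0$ satisfy $\sup_n\|u_n\|_{L^p(0,1;V)}=\infty$.*

For the bidomain system, we obtain the regularity sought by Kunisch and Wagner under a weaker assumption on the currents, together with the exact condition on $\Phi_0$.

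**Theorem 1.5. (Regularity of weak solutions of the monodomain and the bidomain system)** *Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain, and let $M_i$, $M_e$ be symmetric, bounded, measurable and uniformly elliptic. Take the FitzHugh–Nagumo, the Rogers–McCulloch or the linearized Aliev–Panfilov model. Let $2<p<\infty$, $\Phi_0,W_0\in L^2(\Omega)$ and $I_i,I_e\in L^p(0,T;(W^{1,2}(\Omega))^*)$, with $\langle I_i+I_e,1\rangle=0$ in the bidomain case. Then every weak solution has the following properties.*

*1) For every $0<t_0<T$, we have $\Phi_{tr}\in L^p(t_0,T;W^{1,2}(\Omega))\cap L^{2p}(t_0,T;L^4(\Omega))$ and, in the bidomain case, $\Phi_e\in L^p(t_0,T;W^{1,2}(\Omega))$. If $\Phi_0\in W^{1,2}(\Omega)$, one may take $t_0=0$.*

*2) If $p\ge4$, then $\Phi_{tr}\in L^p(0,T;W^{1,2}(\Omega))$ iff $\Phi_0$ belongs to the Besov space $B^{1-2/p}_{2,p}(\Omega)$.*

*3) If $p>8$ and $\Phi_0\in B^{1-2/p}_{2,p}(\Omega)$, then $\Phi_{tr}\in L^\infty(0,T;L^4(\Omega))$.*

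Let us compare these theorems with earlier work. For linear operators in Hilbert spaces, Theorem 1.1. is contained in [DE SIMON 64], and the linear stochastic theory is developed in [VAN NEERVEN/VERAAR/WEIS 12]. For nonlinear equations, we know of three kinds of results.

- Reverse Hölder inequalities and interpolation give a small gain over the energy exponent.$^{04)}$
- Nonlinear Calderón–Zygmund theory gives all exponents, in space as well, but needs special structure and regularity of the coefficients.$^{05)}$
- Difference quotients in time give large exponents if the monotonicity is quantitative and the data have some regularity in time.$^{06)}$

We are not aware of a result for all exponents under the hypotheses of Theorem 1.1. Some restriction on the time dependence of $A$ is necessary, since [BECHTEL/MOONEY/VERAAR 24] contains linear counterexamples with measurable coefficients.

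Our proof applies a stability estimate to a solution and its own time translates, as the works of the third kind do. It ends with a good-$\lambda$ inequality in the sense of [BURKHOLDER/GUNDY 70], which [CAFFARELLI/PERAL 98] made a standard tool for nonlinear equations. The new step is the choice of the translates. On each interval where $\varphi(u)$ exceeds a low level, we average over shifts whose size is the *measure* of the set where $\varphi(u)$ exceeds a much higher level. This produces the small parameter without any regularity theory for the homogeneous equation.

Section 2 contains this argument as a lemma on real functions. Theorems 1.1.–1.3. are proved in Section 3, and Theorem 1.4. in Section 4. In Section 5 we prove Theorem 1.5., the regularity of the adjoint state, and a uniqueness theorem for power-law fluids.

---

$^{01)}$ In the proof of Theorem 1.5. there, (2.106) is (2.101) multiplied by $-1$, so that the two-sided bound (2.107) does not follow. The same step occurs in (4.49)–(4.50) for the adjoint state.

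$^{02)}$ [LIONS 69], Chapter 2.

$^{03)}$ See [LIU/RÖCKNER 15] and [RÖCKNER/SHANG/ZHANG 24].

$^{04)}$ [KINNUNEN/LEWIS 00]. For exponents near 2 in the variational setting, see [DISSER/TER ELST/REHBERG 17] and [BECHTEL/VERAAR 23].

$^{05)}$ [ACERBI/MINGIONE 07]. The $L^q$-theory of the bidomain operator in [GIGA/KAJIWARA 18] likewise needs regular coefficients and a regular boundary.

$^{06)}$ [BULÍČEK/KAPLICKÝ/PRAŽÁK 19] and, with noise, [BREIT/HOFMANOVÁ 16]. Higher moments of the energy norms are studied in [GNANN/HOOGENDIJK/VERAAR 22].

---

### b) Notations.

We write $\|\cdot\|_*$ for the norm of $V^*$, $\langle\cdot,\cdot\rangle$ for the duality pairing and $(\cdot,\cdot)$ for the inner product of $H$. Further, $q'=q/(q-1)$ and $x_+=\max(x,0)$. The Lebesgue measure of a set $J$ is $|J|$, and $(X,Y)_{\theta,p}$ is the real interpolation space. The function $\varphi$ is extended by $+\infty$ to $H\setminus V$. Constants $C$ may change from line to line.

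### c) Auxiliary results.

By (1.5), $\varphi(x)\ge c\|x\|^{q_0}-C$ and $\varphi^*(\xi)\ge c\|\xi\|_*^{q_1'}-C$. Both functions are bounded on bounded sets and hence continuous. Since $V$ is reflexive, $\varphi$ is lower semicontinuous on $H$. Replacing $x$ by $\theta^{1/(q_0-1)}x$ in the definition of $\varphi^*$ gives $\varphi^*(\theta\xi)\le\theta^{q_0'}\varphi^*(\xi)$ for $\theta\ge1$. Convexity and the Fenchel–Young inequality therefore yield, for every $\eta>0$,
$$\varphi(x+y)\le C(\varphi(x)+\varphi(y)),\qquad\varphi^*(\xi+\zeta)\le C(\varphi^*(\xi)+\varphi^*(\zeta)),\tag{1.11}$$
$$|\langle\xi,x\rangle|\le\eta\,\varphi(x)+C_\eta\,\varphi^*(\xi),\qquad|\langle\xi,x\rangle|\le C_\eta\,\varphi(x)+\eta\,\varphi^*(\xi).\tag{1.12}$$
These constants depend only on $q_0$, $q_1$ and $\eta$.

**Lemma 1.6. (Chain rule)** *Every $y\in\mathcal W_1(0,T)$ belongs to $C([0,T];H)$, and $\frac12\|y\|_H^2$ is absolutely continuous with derivative $\langle y',y\rangle$.*

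**Proof.** Extend $y$ by reflection and mollify in time. Then $y_n\to y$ in $V$ and $y_n'\to y'$ in $V^*$ almost everywhere. By Jensen's inequality, $\varphi(y_n)$ and $\varphi^*(y_n')$ are uniformly integrable. By (1.12) and Vitali's theorem, $\langle y_n',y_n\rangle\to\langle y',y\rangle$ and $\frac d{dt}\|y_n-y_m\|_H^2\to0$ in $L^1(0,T)$. Hence $(y_n)$ is a Cauchy sequence in $C([0,T];H)$, and the formula passes to the limit. ∎

**Theorem 1.7. (Linear maximal regularity;** [DE SIMON 64], [PRÜSS/SIMONETT 16], Chapter 3**)** *Let $V$ be a Hilbert space and $L\colon V\to V^*$ the operator of a symmetric, bounded, coercive bilinear form. Let $2<p<\infty$, $F\in L^p(0,T;V^*)$ and $x\in H$. The solution of $z'+Lz=F$, $z(0)=x$, belongs to $L^p(0,T;V)$ iff $x\in B_p:=(H,V)_{1-2/p,p}$. In this case $z\in C([0,T];B_p)$.* ∎

In the same setting, put $\mathcal DF(t)=\int_0^te^{-(t-s)L}F(s)\,ds$. With a constant independent of $T$,
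$$\|\mathcal DF\|_{L^p(0,T;V)}\le C\,\|F\|_{L^m(0,T;H)},\qquad\tfrac1m=\tfrac12+\tfrac1p,\quad2\le p<\infty.\tag{1.13}$$
For $p=2$ this is the energy estimate. For $p>2$ it follows from $\|e^{-tL}\|_{H\to V}\le Ct^{-1/2}$ and the Hardy–Littlewood inequality for fractional integrals.

## 2. A self-improving inequality for time translates.

**Lemma 2.1. (Gain of integrability)** *Let $K\ge1$ and $1<r<\infty$. There are $\varepsilon_1,C>0$, depending only on $K$ and $r$, with the following property. Let $E\colon[0,T]\to[0,\infty]$ be lower semicontinuous and integrable with $E(0)<\infty$, and let $0\le\gamma\in L^r(0,T)$. Assume that*
$$\int_\sigma^{\sigma+h}E\,dt+\int_{\sigma+h}^\tau\bigl(E(t)-KE(t-h)\bigr)_+\,dt\le Kh\,E(\sigma)+\int_\sigma^\tau(\varepsilon_1E+\gamma)\,dt\tag{2.1}$$
*whenever $0\le\sigma<\sigma+h\le\tau\le T$ and $E(\sigma)<\infty$. Then*
$$\|E\|_{L^r}\le C\bigl(T^{1/r}E(0)+\|\gamma\|_{L^r}\bigr).\tag{2.2}$$

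**Proof.** • **Step 1.** *An inequality with two levels.* We claim that, for $\Lambda\ge\lambda\ge E(0)$,
$$\int_0^T(E-K\Lambda)_+\,dt\le2K\lambda\,|\{E>\Lambda\}|+2\int_{\{E>\lambda\}}(\varepsilon_1E+\gamma)\,dt.\tag{2.3}$$
The set $\{E>\lambda\}$ is relatively open in $[0,T]$ and does not contain $0$. Apart from the point $T$, it is thus a countable union of disjoint intervals $(\sigma,\tau)$ with $E(\sigma)\le\lambda$.

Fix one of them. Let $\widetilde E$ equal $E$ on $(\sigma,\tau)$ and $0$ elsewhere on $\mathbb R$, and put
$$w=|\{\widetilde E>\Lambda\}|,\qquad\Gamma=\int_\sigma^\tau(\varepsilon_1E+\gamma)\,dt.$$
For $0<h\le\tau-\sigma$, (2.1) gives
$$\int_\sigma^\tau\bigl(\widetilde E(t)-K\widetilde E(t-h)\bigr)_+\,dt\le Kh\lambda+\Gamma.\tag{2.4}$$
This remains true for $h>\tau-\sigma$, where the left-hand side no longer depends on $h$.

Suppose $w>0$. For each $t$, the set of $h\in(0,2w)$ with $\widetilde E(t-h)\le\Lambda$ has measure at least $w$. Averaging (2.4) over $h\in(0,2w)$, we find
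$$\frac12\int_\sigma^\tau(E-K\Lambda)_+\,dt\le Kw\lambda+\Gamma.$$
If $w=0$, this holds because the left-hand side vanishes. Summation over the intervals proves (2.3).

• **Step 2.** *Integration over the levels.* Define $\delta,\varepsilon_1\in(0,\frac12)$ by
$$4K\delta=4\,\varepsilon_1\delta^{1-r}=\tfrac14(2K)^{1-r},$$
and let $\mu(\Lambda)=\int_{\{E>\Lambda\}}E\,dt$. We have $E\le2(E-K\Lambda)$ on $\{E>2K\Lambda\}$. For $\Lambda\ge\Lambda_0:=E(0)/\delta$, inequality (2.3) with $\lambda=\delta\Lambda$ therefore gives
$$\mu(2K\Lambda)\le4K\delta\,\mu(\Lambda)+4\varepsilon_1\,\mu(\delta\Lambda)+4\int_{\{E>\delta\Lambda\}}\gamma\,dt.\tag{2.5}$$
For $\Lambda<\Lambda_0$ we use $\mu(2K\Lambda)\le\|E\|_{L^1}$.

For $N>0$, the number $X_N=\int_0^TE\min(E,N)^{r-1}dt$ is finite. Multiply by $(r-1)\Lambda^{r-2}$ and integrate over $(0,N)$. Fubini's theorem and Hölder's inequality yield
$$(2K)^{1-r}X_N\le\bigl(4K\delta+4\varepsilon_1\delta^{1-r}\bigr)X_N+4\delta^{1-r}\|\gamma\|_{L^r}X_N^{1-1/r}+\Lambda_0^{r-1}\|E\|_{L^1}.$$
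The first term on the right is half of the left-hand side. Moreover, (2.1) with $\sigma=0$ and $h=\tau=T$ gives $\|E\|_{L^1}\le2KTE(0)+2\|\gamma\|_{L^1}$. By Young's inequality, $X_N\le C(TE(0)^r+\|\gamma\|_{L^r}^r)$. Letting $N\to\infty$, we obtain (2.2). ∎

## 3. Proofs of the regularity theorems.

### a) The basic estimate.

We allow a shift $z$ inside the operator, of which no time regularity is required. It will absorb both the initial value and the noise.

**Proposition 3.1. (Regularity for the shifted equation)** *Let $A$ be admissible and $1<r<\infty$. Let $u\in C([0,T];H)$ and $y\in\mathcal W_1(0,T)$ with $y(0)\in V$ satisfy*
$$u=y+z,\qquad y'+A(t,u)=f\qquad\text{a. e. in }(0,T),$$
*where $z$ and $f$ are measurable and $\varphi(z),\varphi^*(f)\in L^r(0,T)$. Then $\varphi(u)\in L^r(0,T)$. If $A$ is as in Theorem 1.1., then*
$$\|\varphi(u)\|_{L^r}\le C\Bigl(T^{1/r}\bigl(1+\varphi(y(0))\bigr)+\|\varphi(z)\|_{L^r}+\|\varphi^*(f)\|_{L^r}\Bigr)\tag{3.1}$$
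*with $C=C(r,\alpha,\beta,q_0,q_1)$.*

**Proof.** Fix $\alpha$ and $\beta$ for $R=\max_t\|u(t)\|_H$. Put
$$g(t)=A(t,u(t)),\qquad k=g-f=-y',\qquad E=\varphi(y),\qquad\gamma_0=1+\varphi(z)+\varphi^*(f).$$
By Lemma 1.6., $E$ is defined everywhere on $[0,T]$ and is lower semicontinuous. In Steps 1 and 2, the times $s,t$ lie outside a fixed null set.

• **Step 1.** *Consequences of coercivity and growth.* By (1.6) and (1.11),
$$\varphi(u)+\varphi^*(g)+\varphi^*(k)\le C(E+\gamma_0),\qquad E\le C(\varphi(u)+\gamma_0).\tag{3.2}$$
Together with (1.12), this gives for every $\eta>0$
$$|\langle g(t),z(s)\rangle|+|\langle f(s),y(t)\rangle|\le\eta\,E(t)+C_\eta\bigl(\gamma_0(t)+\gamma_0(s)\bigr).\tag{3.3}$$
Since $\langle k,y\rangle=\langle g,u\rangle-\langle g,z\rangle-\langle f,y\rangle$, there is a $\kappa>0$ with $\langle k,y\rangle\ge3\kappa E-C\gamma_0$. Applying (1.12) and (3.2) once more, we get
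$$\langle k(t),y(t)-x\rangle\ge2\kappa E(t)-C\varphi(x)-C\gamma_0(t)\qquad\forall\,x\in V,\tag{3.4}$$
$$\langle k(s),y(s)-y(t)\rangle\ge-\kappa E(t)-CE(s)-C\gamma_0(s).\tag{3.5}$$
Fix $K\ge1$ with $\kappa K\ge2C$ for the constant $C$ in (3.4)–(3.5), and put
$$D(t,s)=\langle k(t)-k(s),y(t)-y(s)\rangle.$$
Adding (3.4) with $x=y(s)$ to (3.5), we obtain
$$D(t,s)\ge\kappa\bigl(E(t)-KE(s)\bigr)-C\bigl(\gamma_0(t)+\gamma_0(s)\bigr).\tag{3.6}$$
The numbers $\kappa$ and $K$ depend only on $\alpha,\beta,q_0,q_1$. Let $\varepsilon_1=\varepsilon_1(K,r)$ be given by Lemma 2.1.

• **Step 2.** *Consequences of (1.8).* Writing $\Delta$ for the difference of the values at $t$ and $s$, we have
$$D(t,s)=\langle\Delta g,\Delta u\rangle-\langle\Delta g,\Delta z\rangle-\langle\Delta f,\Delta y\rangle.$$
We apply (1.8) and (3.2) to the first term and (3.3) to the others, with $\varepsilon$ and $\eta$ sufficiently small. Since $u$ is uniformly continuous in $H$, there is an $\ell>0$ such that
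$$D(t,s)\ge-\frac{\kappa\varepsilon_1}2\bigl(E(t)+E(s)\bigr)-C\bigl(\gamma_0(t)+\gamma_0(s)\bigr)\qquad\text{for }|t-s|\le\ell.\tag{3.7}$$
If $A$ is as in Theorem 1.1., then $\langle\Delta g,\Delta u\rangle\ge0$. In that case we may take $\ell=T$, and $C$ depends only on $r,\alpha,\beta,q_0,q_1$.

We use (3.6) if $E(t)>KE(s)$ and (3.7) otherwise. For $|t-s|\le\ell$, this gives
$$\kappa\bigl(E(t)-KE(s)\bigr)_+\le D(t,s)+\frac{\kappa\varepsilon_1}2\bigl(E(t)+E(s)\bigr)+C\bigl(\gamma_0(t)+\gamma_0(s)\bigr).\tag{3.8}$$

• **Step 3.** *The stability estimate for time translates.* Let $0\le\sigma<\sigma+h\le\tau\le T$ with $\tau-\sigma\le\ell$ and $E(\sigma)<\infty$. Lemma 1.6., applied to $y-y(\sigma)$, and (3.4) yield
$$\frac12\|y(\sigma+h)-y(\sigma)\|_H^2+\kappa\int_\sigma^{\sigma+h}E\,dt\le\kappa Kh\,E(\sigma)+C\int_\sigma^{\sigma+h}\gamma_0\,dt.\tag{3.9}$$
Applied to $y-y(\cdot-h)$ on $[\sigma+h,\tau]$, the same lemma yields
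$$\int_{\sigma+h}^\tau D(t,t-h)\,dt\le\frac12\|y(\sigma+h)-y(\sigma)\|_H^2.\tag{3.10}$$
Integrate (3.8) with $s=t-h$ over $(\sigma+h,\tau)$, and add (3.9) and (3.10). After division by $\kappa$, we arrive at (2.1) with $\gamma=C\gamma_0$.

• **Step 4.** *Conclusion.* The function $E$ is finite at $0$ and almost everywhere. Hence we may split $[0,T]$ into finitely many intervals of length at most $\ell$, with $E$ finite at each left endpoint. Lemma 2.1. applies on each of them, so that $E\in L^r(0,T)$. By (3.2), $\varphi(u)\in L^r(0,T)$. If $\ell=T$, one interval suffices, and (2.2) gives (3.1). ∎

### b) Proof of Theorems 1.1. and 1.2.

For a weak solution, (1.6) and (1.11) imply
$$\varphi^*(u')\le C\bigl(1+\varphi(u)+\varphi^*(f)\bigr).$$
It therefore suffices to estimate $\varphi(u)$. Theorem 1.1. follows from Proposition 3.1. with $z=0$.

For the first assertion of Theorem 1.2., choose $t_1\in(0,t_0)$ with $u(t_1)\in V$ and apply the proposition on $[t_1,T]$. If $u(0)=z(0)$ for some $z\in\mathcal W_r(0,T)$, apply it to $y=u-z$, which satisfies $y(0)=0$ and $y'+A(t,u)=f-z'$. Conversely, $u\in\mathcal W_r(0,T)$ implies $u(0)\in\mathcal T_r$ by definition. ∎

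### c) Proof of Theorem 1.3.

It is classical to remove the noise by subtracting a stochastic convolution. Since our setting has no linear operator, we use a stochastic gradient flow of $\varphi$ in its place.

**Lemma 3.2. (Decomposition of a stochastic integral)** *Let $M(t)=\int_0^t\Sigma\,d\mathbf w$ with $\mathbb E\int_0^T\|\Sigma\|_{HS}^{2r}\,dt<\infty$. There are measurable processes $z$ and $\zeta$, with values in $V$ and $V^*$, such that $M(t)=z(t)+\int_0^t\zeta\,ds$ holds $\mathbb P\otimes dt$-almost everywhere and*
$$\mathbb E\int_0^T\bigl(\varphi(z)+\varphi^*(\zeta)\bigr)^r\,dt\le C(r,q_1)\,\mathbb E\int_0^T\|\Sigma\|_{HS}^{2r}\,dt.\tag{3.11}$$

**Proof.** • **Step 1.** *Regularization.* For $x\in H$, let
$$\varphi_n(x)=\min_{v\in V}\Bigl(\varphi(v)+\frac n2\|x-v\|_H^2\Bigr),$$
with minimizer $J_nx$. This function is convex, and its gradient $\nabla\varphi_n(x)\in\partial\varphi(J_nx)$ is Lipschitz continuous on $H$ ([BREZIS 73], Chapter II). Let $X=X_n$ be the continuous adapted solution of
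$$X(t)+\int_0^t\nabla\varphi_n(X)\,ds=M(t).\tag{3.12}$$
The inequalities of Gronwall and Doob give $\mathbb E\sup_t\|X(t)\|_H^2<\infty$.

• **Step 2.** *A level set estimate.* Let $\lambda>0$. Denote by $P$ the projection in $H$ onto the closed convex set $Z=\{\varphi_n\le\lambda\}$, which contains $0$, and put $\Psi(x)=\frac12\|x-Px\|_H^2$. Then
$$\Psi(\tilde x)\le\tfrac12\|\tilde x-Px\|_H^2=\Psi(x)+(x-Px,\tilde x-x)+\tfrac12\|\tilde x-x\|_H^2.\tag{3.13}$$
If $x,\tilde x\in Z$, the inequality between the outer members holds without the last term.

Choose a continuous $\chi\colon[0,\infty)\to[0,1]$ which vanishes on $[0,\lambda/2]$ and equals $1$ on $[3\lambda/4,\infty)$. Consider a partition $(t_j)$ of $[0,T]$ with increments $\Delta_jX=X(t_{j+1})-X(t_j)$. For each path, $\varphi_n(X)$ oscillates by less than $\lambda/4$ on each cell once the partition is fine enough. Then $\chi(\varphi_n(X(t_j)))<1$ implies $X(t_j),X(t_{j+1})\in Z$. Summation of (3.13) gives
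$$0\le\sum_j\bigl(X(t_j)-PX(t_j),\Delta_jX\bigr)+\frac12\sum_j\chi\bigl(\varphi_n(X(t_j))\bigr)\|\Delta_jX\|_H^2.$$
As the mesh tends to zero, both sums converge in probability, and we obtain
$$\int_0^T\bigl(X-PX,\nabla\varphi_n(X)\bigr)\,dt\le\int_0^T(X-PX,dM)+\frac12\int_0^T\chi(\varphi_n(X))\|\Sigma\|_{HS}^2\,dt.$$
By convexity, the integrand on the left is at least $(\varphi_n(X)-\lambda)_+$. The stochastic integral has mean zero, because $\|X-PX\|_H\le\|X\|_H$. Hence
$$\mathbb E\int_0^T\bigl(\varphi_n(X)-\lambda\bigr)_+\,dt\le\frac12\,\mathbb E\int_{\{\varphi_n(X)>\lambda/2\}}\|\Sigma\|_{HS}^2\,dt.$$

Multiply by $\lambda^{r-2}$ and integrate over $(0,N)$. For $Y=\min(\varphi_n(X),N)$, this gives
$$\mathbb E\int_0^T Y^r\,dt\le r\,2^{r-2}\,\mathbb E\int_0^T Y^{r-1}\|\Sigma\|_{HS}^2\,dt.$$
Hölder's inequality and the limit $N\to\infty$ lead to
$$\mathbb E\int_0^T\varphi_n(X_n)^r\,dt\le C(r)\,\mathbb E\int_0^T\|\Sigma\|_{HS}^{2r}\,dt.\tag{3.14}$$

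• **Step 3.** *Passage to the limit.* Put $z_n=J_nX_n$ and $\zeta_n=\nabla\varphi_n(X_n)$. The process $z_n$ is measurable in $V$ by Pettis' theorem. Since $\zeta_n\in\partial\varphi(z_n)$, we have
$$\varphi(z_n)+\frac n2\|X_n-z_n\|_H^2=\varphi_n(X_n),\qquad\varphi^*(\zeta_n)\le(\zeta_n,z_n)\le\varphi(2z_n)\le2^{q_1}\varphi(z_n).$$
By (3.14), the pairs $(z_n,\zeta_n)$ satisfy (3.11), and $X_n-z_n\to0$ in $L^2(\mathbb P\otimes dt;H)$. A subsequence of $(z_n,\zeta_n)$ converges weakly in $L^m(\mathbb P\otimes dt;V\times V^*)$, where $m=\min(q_0,q_1')$. The limit satisfies (3.11) by convexity and lower semicontinuity. The linear identity $X_n+\int_0^t\zeta_n\,ds=M$ passes to the limit. ∎

We now prove the theorem. Suppose first that $\mathbb E\int_0^T\|\Sigma\|_{HS}^{2r}\,dt<\infty$, and put
$$y(t)=u(0)+\int_0^t\bigl(f+\zeta-A(s,u)\bigr)\,ds.$$
Almost surely, $u=y+z$ a. e. and $y\in\mathcal W_1(0,T)$. Proposition 3.1. applies path by path, with $f+\zeta$ in place of $f$. It gives $\varphi(u)\in L^r(0,T)$, and (3.1) together with (3.11) gives (1.10).

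In the remaining case (1.10) is trivial. To get the first assertion, stop $\Sigma$ when $\int_0^t\|\Sigma\|_{HS}^{2r}\,ds$ reaches $N$. The argument above applies on the event $\{\int_0^T\|\Sigma\|_{HS}^{2r}\,ds<N\}$, and these events exhaust a set of full probability. ∎

## 4. Sharpness of the range of exponents.

### a) Proof of Theorem 1.4. for $1<p<2$.

We build the operator around a self-similar singular curve, using Minty's correspondence between monotone and nonexpansive maps.

• **Step 1.** *The curve.* Fix $0<\vartheta<1/p-1/2$. On the half-line $\rho>0$, let $H=L^2(\rho\,d\rho)$ and $V=L^2(\rho(1+\rho)\,d\rho)$, so that $V^*=L^2(\rho(1+\rho)^{-1}d\rho)$. Define
$$U(t)(\rho)=t^{1-\vartheta}e^{-t\rho},\qquad 0<t\le1.$$
By scaling, we have for $j=0,1,2$
$$\|U^{(j)}(t)\|\le Ct^{-1/2-\vartheta-j},\qquad\|U^{(j)}(t)\|_*\le Ct^{1/2-\vartheta-j}.\tag{4.1}$$
For $0<t<s\le1$, integration gives
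$$\|U(t)-U(s)\|+\|U'(t)-U'(s)\|_*\le Ct^{-1/2-\vartheta}(1-t/s).\tag{4.2}$$
From $(U(t),U(s))=(ts)^{1-\vartheta}(t+s)^{-2}$ we compute
$$\|U(t)-U(s)\|_H^2=\frac14\bigl(t^{-\vartheta}-s^{-\vartheta}\bigr)^2+\frac12(ts)^{-\vartheta}\frac{(s-t)^2}{(s+t)^2}.$$
Apply $-\frac12(\partial_t+\partial_s)$. The second summand makes a nonnegative contribution. Since $1-x^\vartheta\ge\vartheta(1-x)$ on $[0,1]$, we get
$$-\langle U'(t)-U'(s),U(t)-U(s)\rangle\ge\frac\vartheta4\bigl(t^{-\vartheta}-s^{-\vartheta}\bigr)\bigl(t^{-1-\vartheta}-s^{-1-\vartheta}\bigr)\ge\frac{\vartheta^2}4\,t^{-1-2\vartheta}(1-t/s)^2.\tag{4.3}$$
Moreover, $-\langle U'(t),U(t)\rangle=\frac\vartheta4t^{-1-2\vartheta}$.

• **Step 2.** *The operator.* Let $\mathcal G\subset V\times V^*$ consist of $(0,0)$ and the points $(U(t),-U'(t))$. By Step 1, there is a $c\in(0,\frac12]$ such that the difference $(\Delta x,\Delta\xi)$ of any two points of $\mathcal G$ satisfies
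$$\langle\Delta\xi,\Delta x\rangle\ge c\,\bigl(\|\Delta x\|^2+\|\Delta\xi\|_*^2\bigr).$$
Let $\mathcal R\colon V^*\to V$ be the Riesz isomorphism. Then $\|\Delta x-c\mathcal R\Delta\xi\|^2\le(1-2c^2)\|\Delta x\|^2$. By Kirszbraun's theorem, the map $x\mapsto x-c\mathcal R\xi$, $(x,\xi)\in\mathcal G$, extends to $F\colon V\to V$ with the same Lipschitz constant, which is less than $1$. Hence
$$A_0=c^{-1}\mathcal R^{-1}(\mathrm{id}-F)$$
is Lipschitz continuous and strongly monotone, with $A_0(0)=0$ and $U'+A_0(U)=0$.

• **Step 3.** *The right-hand sides.* Let $\chi$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $0<\tau\le1/4$ put
$$v_\tau(t)=\chi(t/\tau)U(t),\qquad g_\tau=v_\tau'+A_0(v_\tau).$$
Then $g_\tau$ vanishes outside $[\tau,2\tau]$, and $\|g_\tau\|_*\le C\tau^{-1/2-\vartheta}$ by (4.1). Our choice of $\vartheta$ implies $g_\tau\to0$ in $L^p(0,1;V^*)$ as $\tau\to0$, while $v_\tau=U$ on $[1/2,1]$.

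On the triple $\ell^2(V)\subset\ell^2(H)\subset\ell^2(V^*)$, define $A((x_n)_n)=(nA_0(x_n/n))_n$. This operator has the same Lipschitz and monotonicity constants as $A_0$. Choose $\tau_n$ with $\|ng_{\tau_n}\|_{L^p(0,1;V^*)}\le1$, and let $f_n$ have $n$-th component $ng_{\tau_n}$ and all other components zero. The solution $u_n$ has $n$-th component $nv_{\tau_n}$. Its norm is thus at least $n\|U\|_{L^p(1/2,1;V)}$. ∎

### b) Proof of Theorem 1.4. for $p=\infty$.

Here the failure is well known and occurs for linear operators. Take $H=\ell^2$, $\|x\|^2=\sum_{j\ge0}4^jx_j^2$ and $Ax=(4^jx_j)_j$. Let $f=2^je_j$ on $(1-4^{-j},1-4^{-j-1})$. Then $\|f\|_*=1$ a. e., while $2^ju_j(t)\ge e^{-1/4}-e^{-1}$ for $1-4^{-j-1}\le t\le1$. Consequently, $\|u(t)\|\to\infty$ as $t\to1$. ∎

## 5. The bidomain system and further consequences.

### a) The ionic models and the reduced system.

In the FitzHugh–Nagumo model, $I_{ion}(v,w)=bv(v-a)(v-1)+w$ with $b=1$. In the other two models, $I_{ion}(v,w)=bv(v-a)(v-1)+vw$ with $b>0$. In all three, $G$ is the sum of a multiple of $w$ and a polynomial in $v$ of degree at most two.

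Let $H=L^2(\Omega)$ and $V=W^{1,2}(\Omega)$, so that $B_p=B^{1-2/p}_{2,p}(\Omega)$. We use the following facts from [BOURGAULT/COUDIÈRE/PIERRE 09] and [KUNISCH/WAGNER 14], Subsections 2.b) and 2.e). Weak solutions exist for all $\Phi_0,W_0\in H$. They satisfy
$$v:=\Phi_{tr}\in C([0,T];H)\cap L^2(0,T;V)\cap L^4(\Omega\times(0,T)),\qquad W\in C([0,T];H).$$
After elimination of $\Phi_e$, both systems take the form
$$v'+\mathcal Av+I_{ion}(v,W)=S,\qquad\|S(t)\|_*\le C\bigl(\|I_i(t)\|_*+\|I_e(t)\|_*\bigr).\tag{5.1}$$
Here $L=\mathcal A+\mathrm{id}$ comes from a symmetric, bounded and coercive form on $V$. In the bidomain case, $\Phi_e$ is normalized to mean zero and is determined by an elliptic equation, which gives
$$\|\Phi_e(t)\|\le C\bigl(\|v(t)\|+\|I_i(t)+I_e(t)\|_*\bigr).\tag{5.2}$$

### b) Proof of Theorem 1.5.

*Part 1)* Put
$$\varphi(x)=\|x\|^2+\|x\|_{L^4}^4,\qquad A(x)=Lx+bx^3.$$
Then $\varphi$ is a growth function, and $\varphi^*(\xi)$ is bounded both by $\|\xi\|_*^2$ and by $\|\xi\|_{L^{4/3}}^{4/3}$. By (1.11), $A$ satisfies the assumptions of Theorem 1.1.

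Equation (5.1) reads $v'+A(v)=f$, where $|f-S|\le C(1+|v|)(1+|v|+|W|)$ pointwise. Since $v$ and $W$ are bounded in $H$, and $L^{6/5}(\Omega)\subset V^*$, we have
$$\|f\|_*\le\|S\|_*+C(1+\|v\|_{L^3}),\qquad\varphi^*(f)\le C\bigl(1+\|S\|_*^2+\varphi(v)^{1/2}\bigr).\tag{5.3}$$
In particular, $v\in\mathcal W_1(0,T)$.

Suppose that $\Phi_0\in\mathcal T_{p/2}$. By (5.3) and Theorem 1.2., $\varphi(v)\in L^m$ implies $\varphi(v)\in L^{\min(2m,p/2)}$. Starting from $m=1$, we reach $\varphi(v)\in L^{p/2}(0,T)$ in finitely many steps. Together with (5.2), this is the assertion with $t_0=0$, and it applies in particular to $\Phi_0\in V$. For general $\Phi_0$, start at a time $t_1<t_0$ with $v(t_1)\in V$.

*Part 2)* Let $p\ge4$ and $\Phi_0\in B_p$. By Theorem 1.7., $z(t)=e^{-tL}\Phi_0$ belongs to $L^p(0,T;V)\cap W^{1,p}(0,T;V^*)\cap C([0,T];B_p)$. We have $B_p\subset(H,V)_{1/2,\infty}$, and the reiteration theorem gives
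$$\bigl((H,V)_{1/2,\infty},V\bigr)_{1/2,1}=(H,V)_{3/4,1}\subset(L^2,L^6)_{3/4,1}\subset L^4(\Omega).\tag{5.4}$$
Consequently, $\|z\|_{L^4}^4\le C\|z\|_{B_p}^2\|z\|^2$. Thus $z\in\mathcal W_{p/2}(0,T)$ and $\Phi_0\in\mathcal T_{p/2}$, and the proof of Part 1) gives $v\in L^p(0,T;V)$.

Conversely, let $v\in L^p(0,T;V)$. Then $f\in L^p(0,T;V^*)$ by (5.3), and $v^3\in L^{p/3}(0,T;H)$. Duhamel's formula gives
$$v=\tilde z-b\,\mathcal D(v^3),\qquad\text{where}\quad\tilde z'+L\tilde z=f,\quad\tilde z(0)=\Phi_0.\tag{5.5}$$
For $p\ge4$ we have $3/p\le1/2+1/p$, so that $\mathcal D(v^3)\in L^p(0,T;V)$ by (1.13). Hence $\tilde z\in L^p(0,T;V)$, and Theorem 1.7. yields $\Phi_0\in B_p$.

*Part 3)* For $p>8$, (5.4) implies $B_p\subset L^4(\Omega)$. Thus $\tilde z$ in (5.5) is bounded in $L^4(\Omega)$. Since $p/3>2$, the bound $\|e^{-tL}\|_{H\to V}\le Ct^{-1/2}$ and Hölder's inequality show that $\mathcal D(v^3)$ is bounded in $V$. ∎

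### c) Remarks and corollaries.

**Remark 5.1.** [KUNISCH/WAGNER 14], Theorem 1.5., asserts that $\Phi_{tr}\in L^4(0,T;V)$ for all $\Phi_0\in L^2(\Omega)$ and currents in $L^4(0,T;H)$. By Theorem 1.5., 2) above, this conclusion holds exactly for $\Phi_0\in B^{1/2}_{2,4}(\Omega)$, and currents in $L^4(0,T;V^*)$ suffice.

The regularity needed for the adjoint state now follows from linear theory.

**Corollary 5.2. (Regularity of the adjoint state)** *Assume the hypotheses of Theorem 1.5. with $p=4$ and $\Phi_0\in B^{1/2}_{2,4}(\Omega)$. Let $P_1\in L^2(0,T;V)\cap L^\infty(0,T;H)$, $P_3\in L^\infty(0,T;H)$ and $\widetilde S\in L^4(0,T;V^*)$ satisfy*
$$-P_1'+\mathcal AP_1+\partial_vI_{ion}(v,W)P_1+\partial_vG(v,W)P_3=\widetilde S,\qquad P_1(T)=0.$$
*Then $P_1\in L^4(0,T;V)$.*

**Proof.** By Theorem 1.5., $v\in L^4(0,T;V)$. After reversal of time, the equation reads $P_1'+LP_1+3bv^2P_1=F$ with $P_1(0)=0$. As in (5.3),
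$$\|F\|_*\le\|\widetilde S\|_*+C\bigl(1+\|P_1\|_{L^3}+\|v\|_{L^3}\bigr).$$
Since $\|P_1\|_{L^3}^2\le C\|P_1\|_H\|P_1\|$, we have $F\in L^4(0,T;V^*)$. With $\mathcal KP=3b\,\mathcal D(v^2P)$, it follows that
$$P_1+\mathcal KP_1=\mathcal DF\in L^4(0,T;V).$$
Now $\|v^2P\|_H\le C\|v\|^2\|P\|$. By (1.13), the Volterra operator $\mathcal K$ is bounded on $L^m(0,T;V)$ for $m=2$ and $m=4$. Its restriction to a subinterval $J$ has norm at most $C\|v\|^2_{L^4(J;V)}$. Solving successively on the intervals of a fine partition, we see that $\mathrm{id}+\mathcal K$ is bijective on both spaces. Hence $P_1\in L^4(0,T;V)$. ∎

**Remark 5.3.** Theorem 1.1. applies to parabolic systems $\partial_tu-\operatorname{div}a(x,\nabla u)=\operatorname{div}F$ with zero boundary values on any bounded open set $\Omega\subset\mathbb R^n$. Here $a$ is a Carathéodory function, monotone and $q$-coercive with growth of order $q-1$, where $q>\max(1,\frac{2n}{n+2})$. For $u(0)\in W^{1,q}_0(\Omega)$ and $q'<p<\infty$, the theorem shows that $F\in L^p(0,T;L^{q'}(\Omega))$ implies $\nabla u\in L^{p(q-1)}(0,T;L^q(\Omega))$.

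We close with a non-monotone example, Ladyzhenskaya's model of a power-law fluid in a bounded domain $\Omega\subset\mathbb R^3$:
$$\partial_tu+\operatorname{div}(u\otimes u)-\operatorname{div}\mathbf S(x,\mathbf Du)+\nabla\pi=f,\qquad\operatorname{div}u=0,\qquad u|_{\partial\Omega}=0.\tag{5.6}$$
Here $\mathbf Du$ is the symmetric gradient, and $\mathbf S$ is a Carathéodory function with values in the symmetric matrices. We assume that, for some $c>0$,
$$\mathbf S(x,\mathbf D):\mathbf D\ge c|\mathbf D|^q-C,\qquad|\mathbf S(x,\mathbf D)|\le C(1+|\mathbf D|^{q-1}),$$
$$\bigl(\mathbf S(x,\mathbf D_1)-\mathbf S(x,\mathbf D_2)\bigr):(\mathbf D_1-\mathbf D_2)\ge c|\mathbf D_1-\mathbf D_2|^2.$$
Let $V$ and $H$ now be the closures of the solenoidal test fields in $W^{1,q}_0$ and $L^2$. Uniqueness is classical for $q\ge5/2$. In [BULÍČEK/KAPLICKÝ/PRAŽÁK 19] it was extended to $q\ge11/5$ for regular initial values and forces with fractional differentiability in time. Theorem 1.2. replaces this differentiability by integrability.

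**Corollary 5.4. (Uniqueness for power-law fluids with forces that are rough in time)** *Let $11/5\le q<5/2$, $u_0\in V$ and $f\in L^p(0,T;V^*)$, where $p(q-1)=2q/(2q-3)$. Then (5.6) has at most one weak solution in $L^\infty(0,T;H)\cap L^q(0,T;V)$ with $u(0)=u_0$.*

**Proof.** Take $\varphi(x)=\|x\|^q$ and $B(x)=\operatorname{div}(x\otimes x)$. Since $2q'\le5q/3$, the Gagliardo–Nirenberg inequality gives $\|x\|_{L^{2q'}}^2\le C\|x\|_H^{4/5}\|x\|^{6/5}$. We have $\langle B(x),x\rangle=0$ and $\|B(x)\|_*\le C\|x\|_H^{4/5}\|x\|^{6/5}$, as well as
$$|\langle B(x)-B(y),x-y\rangle|\le C\|y\|\,\|x-y\|_{L^{2q'}}^2\le C\|x-y\|_H^{4/5}\bigl(\|x\|+\|y\|\bigr)^{11/5}.\tag{5.7}$$
Because $q\ge11/5$, these estimates and Korn's inequality show that the operator in (5.6) is admissible, and that every solution in the stated class belongs to $\mathcal W_1(0,T)$. Theorem 1.2. with $r=p/q'>1$ gives $u\in L^{2q/(2q-3)}(0,T;V)$.

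Let $d$ be the difference of $u$ and a second solution. Use the first inequality in (5.7), together with $\|d\|_{L^{2q'}}^2\le C\|d\|_H^{2-3/q}\|\nabla d\|_{L^2}^{3/q}$. The inequalities of Korn and Young then yield
$$\frac d{dt}\|d\|_H^2\le C\,\|u\|^{2q/(2q-3)}\,\|d\|_H^2.$$
Gronwall's inequality implies $d=0$. ∎

## References.

1. [ACERBI/MINGIONE 07] Acerbi, E.; Mingione, G.: *Gradient estimates for a class of parabolic systems.* Duke Math. J. **136** (2007), 285–320
2. [BECHTEL/MOONEY/VERAAR 24] Bechtel, S.; Mooney, C.; Veraar, M.: *Counterexamples to maximal regularity for operators in divergence form.* Arch. Math. **123** (2024), 199–209
3. [BECHTEL/VERAAR 23] Bechtel, S.; Veraar, M.: *An extrapolation result in the variational setting: improved regularity, compactness, and applications to quasilinear systems.* Preprint 2023
4. [BOURGAULT/COUDIÈRE/PIERRE 09] Bourgault, Y.; Coudière, Y.; Pierre, C.: *Existence and uniqueness of the solution for the bidomain model used in cardiac electrophysiology.* Nonlinear Anal. Real World Appl. **10** (2009), 458–482
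5. [BREIT/HOFMANOVÁ 16] Breit, D.; Hofmanová, M.: *On time regularity of stochastic evolution equations with monotone coefficients.* C. R. Math. Acad. Sci. Paris **354** (2016), 33–37
6. [BREZIS 73] Brezis, H.: *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland; Amsterdam 1973
7. [BULÍČEK/KAPLICKÝ/PRAŽÁK 19] Bulíček, M.; Kaplický, P.; Pražák, D.: *Uniqueness and regularity of flows of non-Newtonian fluids with critical power-law growth.* Math. Models Methods Appl. Sci. **29** (2019), 1207–1225
8. [BURKHOLDER/GUNDY 70] Burkholder, D. L.; Gundy, R. F.: *Extrapolation and interpolation of quasi-linear operators on martingales.* Acta Math. **124** (1970), 249–304
9. [CAFFARELLI/PERAL 98] Caffarelli, L. A.; Peral, I.: *On $W^{1,p}$ estimates for elliptic equations in divergence form.* Comm. Pure Appl. Math. **51** (1998), 1–21
10. [DE SIMON 64] de Simon, L.: *Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine.* Rend. Sem. Mat. Univ. Padova **34** (1964), 205–223
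11. [DISSER/TER ELST/REHBERG 17] Disser, K.; ter Elst, A. F. M.; Rehberg, J.: *On maximal parabolic regularity for non-autonomous parabolic operators.* J. Differential Equations **262** (2017), 2039–2072
12. [GIGA/KAJIWARA 18] Giga, Y.; Kajiwara, N.: *On a resolvent estimate for bidomain operators and its applications.* J. Math. Anal. Appl. **459** (2018), 528–555
13. [GNANN/HOOGENDIJK/VERAAR 22] Gnann, M. V.; Hoogendijk, J.; Veraar, M. C.: *Higher order moments for SPDE with monotone nonlinearities.* arXiv:2203.15307
14. [KINNUNEN/LEWIS 00] Kinnunen, J.; Lewis, J. L.: *Higher integrability for parabolic systems of $p$-Laplacian type.* Duke Math. J. **102** (2000), 253–271
15. [KUNISCH/WAGNER 14] Kunisch, K.; Wagner, M.: *Optimal control of the bidomain system (IV): corrected proofs of the stability and regularity theorems.* arXiv:1409.6904, version of August 2015
16. [LIONS 69] Lions, J.-L.: *Quelques méthodes de résolution des problèmes aux limites non linéaires.* Dunod; Paris 1969
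17. [LIU/RÖCKNER 15] Liu, W.; Röckner, M.: *Stochastic Partial Differential Equations: An Introduction.* Springer; Cham 2015
18. [PRÜSS/SIMONETT 16] Prüss, J.; Simonett, G.: *Moving Interfaces and Quasilinear Parabolic Evolution Equations.* Birkhäuser; Cham 2016
19. [RÖCKNER/SHANG/ZHANG 24] Röckner, M.; Shang, S.; Zhang, T.: *Well-posedness of stochastic partial differential equations with fully local monotone coefficients.* Math. Ann. **390** (2024), 3419–3469
20. [VAN NEERVEN/VERAAR/WEIS 12] van Neerven, J.; Veraar, M.; Weis, L.: *Stochastic maximal $L^p$-regularity.* Ann. Probab. **40** (2012), 788–812
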